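\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thy}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large\bf An inertial method for multi-valued variational inequalities\\ with one projection and the least possible memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}\quad Fang, Zhang and Chen proved that an inertial Tseng method converges for a multi-valued variational inequality in $\R^n$ if the mapping is continuous and every solution is a Minty solution. We remove these restrictions and determine the cost of doing so. Our inertial method uses one projection onto the feasible set and one arbitrary element of the mapping per iteration. It converges in norm in any Hilbert space if the mapping is upper semicontinuous with closed bounded convex values and one Minty solution exists. The number of stored vectors may grow as slowly as desired. This is optimal among deterministic methods that work with arbitrary elements, linear combinations and inner products. In $\R^n$ such a method needs at least $n-2$ vectors, and $n$ suffice. In infinite dimension no fixed number suffices, even for continuous mappings whose only solution is a Minty solution.
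\end{minipage}
\end{center}

\section{Introduction}

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A:C\to 2^H$ have nonempty values. The multi-valued variational inequality asks for $x^*\in C$ and $w^*\in A(x^*)$ with
\begin{equation}\label{vi}
\ip{w^*}{y-x^*}\ge 0\qquad\forall\,y\in C.
\end{equation}
We write $S$ for the set of such points $x^*$, and
\[
S_D=\{x\in C:\ \ip{u}{y-x}\ge0\ \text{ for all }y\in C,\ u\in A(y)\}
\]
for the set of Minty (or dual) solutions.

The classical methods for single-valued problems include those of Korpelevich \cite{Kor} and Tseng \cite{Tseng}. They are often combined with the inertial step of Polyak \cite{Pol} and of Alvarez and Attouch \cite{AA}. Fang, Zhang and Chen \cite[Theorem 3.1]{FZC} proved that an inertial Tseng method converges to a solution of \eqref{vi} when $H=\R^n$, $A$ is continuous with compact convex values, and $\emptyset\ne S\subset S_D$. Their method stores only a few vectors. Its inertial parameter must stay below a bound smaller than $1/3$. Its linesearch makes a projection for each trial step and looks for a suitable element of a value of $A$.

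These hypotheses have been relaxed separately. Konnov's combined relaxation methods \cite{Kon98,Kon01} allow upper semicontinuous mappings in $\R^n$. They give a cluster point in $S$ if $S_D\neq\emptyset$, and convergence if also $S=S_D$. Convergence of the whole sequence under $S_D\ne\emptyset$ alone was obtained by Ye and He \cite{YH} for single-valued mappings, and by Burachik and D\'iaz Mill\'an \cite{BM} for continuous multi-valued mappings. Both methods keep every half-space that they have generated. See \cite{IS} for inertial methods and \cite{SVN} for equilibrium problems in Hilbert spaces. The recent method of D\'iaz Mill\'an \cite{DM} converges in norm with three half-spaces, but it needs maximal monotonicity and an oracle that approximately maximizes the Minty gap. The ellipsoid methods in \cite{AFSZ,SFJ} address a different question: they find approximate solutions efficiently under the Minty condition, for Lipschitz mappings and for resolvent oracles respectively.

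This leaves the question whether the small memory of \cite{FZC} is compatible with the weak solvability assumption of \cite{BM}, or with infinite dimension. We answer it with two theorems.

Theorem \ref{main} gives norm convergence in every Hilbert space, without lower semicontinuity and without the condition $S\subset S_D$. The method has no linesearch, accepts any inertial parameter in $[0,1)$, and works with arbitrary elements of the values of $A$. Its memory has to be unbounded, but may grow at any prescribed rate. Under the hypotheses of \cite{FZC}, constant memory is enough.

Theorem \ref{lower} shows that the growth cannot be avoided. It applies to all deterministic methods that handle vectors through linear combinations and inner products (Definition \ref{model}), even if they store unlimited scalar data. For such methods and $C=H$, the two theorems give the following numbers of stored vectors.
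\begin{center}
\begin{tabular}{lcc}
\hline
 & $\emptyset\ne S\subset S_D$ & $S_D\ne\emptyset$\\
\hline
$H=\R^n$ & $3$ suffice & $n$ suffice, $n-3$ do not\\
$\dim H=\infty$ & \multicolumn{2}{c}{any unbounded growth suffices, no fixed number does}\\
\hline
\end{tabular}
\end{center}

The algorithm is built from known ideas. An inner loop that returns either a deep cut or an approximate solution is Konnov's device, and the upper left entry of the table is close to his results. The outer step is due to Haugazeau \cite{Hau}; see also \cite{BC}. Retaining old half-spaces is the principle of the shrinking projection method \cite{TTK} and of \cite{YH,BM}. We use the fact that an arbitrarily sparse family of aggregated half-spaces is enough. The lower bound starts from a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}. Known memory lower bounds, such as \cite{MSSV}, show that small memory makes a method slow. We know of no earlier result in which it prevents convergence.

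Section 2 fixes the assumptions and the class of methods. Section 3 presents the algorithm and proves both theorems. Section 4 shows how the method of \cite{FZC} can fail outside its hypotheses, and Section 5 concludes.

\section{Preliminaries}

We use the following conditions.
\begin{itemize}
\item[(A1)] The values of $A$ are nonempty, closed, bounded and convex. For each $h\in H$, the function $\sigma(x,h)=\max_{u\in A(x)}\ip{u}{h}$ is upper semicontinuous in $x\in C$ for the norm topology.
\item[(A2)] $S_D\ne\emptyset$.
\item[(A3)] $S\subset S_D$.
\end{itemize}
Every upper semicontinuous mapping with nonempty closed bounded convex values satisfies (A1), and norm-to-weak upper semicontinuity is enough. Thus the hypotheses of \cite{FZC} imply (A1)--(A3). We call $A$ \emph{continuous} if it is continuous for the Hausdorff distance. For compact values in $\R^n$ this is the notion used in \cite{FZC}.

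The projection onto a nonempty closed convex set $Q$ is denoted by $P_Q$. The first lemma is standard.

\begin{lem}\label{proj}
The mapping $P_Q$ is nonexpansive, and $\ip{z-P_Q(z)}{x-P_Q(z)}\le0$ for all $z\in H$ and $x\in Q$.
\end{lem}

\begin{lem}\label{closed}
Assume {\rm(A1)}. For each $j$, let $F_j$ be a nonempty finite set of pairs $(y,u)$ with $y\in C$ and $u\in A(y)$. Suppose that $\max_{(y,u)\in F_j}\|y-\bar x\|\to0$. Then the vectors $u$ occurring in the sets $F_j$ form a bounded set. If $w_j$ is a convex combination of those in $F_j$, then every weak cluster point of $\{w_j\}$ lies in $A(\bar x)$.
\end{lem}
\begin{proof}
By (A1), $\limsup_j\max_{(y,u)\in F_j}\ip{u}{h}\le\sigma(\bar x,h)<\infty$ for every $h$. The uniform boundedness principle gives the first claim. A weak cluster point $w$ satisfies $\ip{w}{h}\le\sigma(\bar x,h)$ for all $h$. Hence $w\in A(\bar x)$ by the separation theorem.
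\end{proof}

\begin{lem}\label{iso}
Let $E$ be a finite-dimensional Euclidean space with $\dim E\le\dim H$. If vectors $a_i\in E$ and $a_i'\in H$ satisfy $\ip{a_i}{a_l}=\ip{a_i'}{a_l'}$ for all $i,l$, then some linear isometry $E\to H$ maps each $a_i$ to $a_i'$.
\end{lem}
\begin{proof}
The map $\sum c_ia_i\mapsto\sum c_ia_i'$ preserves norms, so it is well defined. Send an orthonormal basis of the orthogonal complement of its domain to orthonormal vectors orthogonal to its range.
\end{proof}

\begin{Def}\label{model}
Let $C=H$ and let the starting point be $0$. An \emph{$m$-vector method} has a memory of $m$ vectors, initially zero. In iteration $k$ it does the following.
\begin{itemize}
\item[(a)] It queries a point $y_k$ in the span of the memory. It receives an answer $u_k\in A(y_k)$, over which it has no control.
\item[(b)] It replaces the memory by $m$ linear combinations of the old memory and $u_k$.
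\item[(c)] It reports a point $x_k$ in the span of the new memory.
\end{itemize}
Let $G_k$ be the Gram matrix of the old memory and $u_k$. The coefficients in (a) are functions of $G_1,\dots,G_{k-1}$, and those in (b) and (c) are functions of $G_1,\dots,G_k$. These functions define the method and are otherwise arbitrary.
\end{Def}

This class allows linesearches, adaptive steps, inertia, averaging, anchoring, restarts, and projections onto boundedly many half-spaces with any rule for discarding or aggregating them that is based on inner products. Since the coefficients depend only on Gram matrices, the same method can be run in any Hilbert space.

\section{Main results}

\subsection{The algorithm and its convergence}

Fix an inertial parameter $\alpha\in[0,1)$. For each level $j=1,2,\dots$ put
\[
\rho_j=2^{-j},\qquad N_j=4^j,\qquad \lambda_j=\tfrac12(1-\alpha)^{3/2}4^{-j},
\]
and let $\kappa=(1-\alpha)/16$. The following procedure tries to separate a given point from $S_D$.

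\medskip
\noindent\textbf{Procedure A.}

\emph{Data.} A point $z\in H$ and a level $j$.

\emph{Output.} A half-space $L$, or the message that level $j$ is complete.

\emph{Step 0.} Compute $p=P_C(z)$. If $\|z-p\|>\kappa\rho_j$, return $L=\{x:\ip{z-p}{x-p}\le0\}$. Otherwise put $y_{-1}=y_0=p$ and $t=0$.

\emph{Step 1.} Take any $u_t\in A(y_t)$, put $\hat u_t=u_t/\max\{1,\|u_t\|\}$, and compute
\[
y_{t+1}=P_C\big(y_t+\alpha(y_t-y_{t-1})-\lambda_j\hat u_t\big).
\]
Increase $t$ by one, and then put $g_t=(y_t-p)-\alpha(y_{t-1}-p)$.

\emph{Step 2.} If $\|y_t-p\|>\rho_j$, return
\[
L=\Big\{x:\ \ip{g_t}{x-p}\ge\tfrac{1-\alpha}{4}\|y_t-p\|^2\Big\}.
\]
Otherwise go to Step 1 if $t<N_j$, and declare level $j$ complete if $t=N_j$.

\medskip
Given a starting point $z_0$, define $D(a)=\{x:\ip{x-a}{z_0-a}\le0\}$ for $a\in H$. Expanding the square shows that
\begin{equation}\label{D}
x\in D(a)\iff\|x-a\|^2\le\|x-z_0\|^2-\|a-z_0\|^2 .
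\end{equation}

\begin{algo}\label{alg}
Choose $z_0\in H$ and a nondecreasing sequence $b(1),b(2),\dots$ of nonnegative integers. Put $i=0$, $j=1$ and $K=\emptyset$. The elements of $K$ are called checkpoints.

\emph{Step 1.} Run Procedure A with $z=z_i$ and level $j$. If the level is complete, increase $j$ by one and repeat Step 1. Otherwise let $L$ be the returned half-space.

\emph{Step 2.} Let $z_{i+1}$ be the point nearest to $z_0$ in
\[
L\cap D(z_i)\cap\bigcap_{a\in K}D(a).
\]

\emph{Step 3.} Increase $i$ by one. If $K$ has fewer than $b(i)$ elements, add $z_i$ to $K$. Go to Step 1.
\end{algo}

An \emph{iteration} is one projection onto $C$, and $x_1,x_2,\dots$ denote the results of all these projections in order. Each iteration uses at most one element of a value of $A$. Step 2 involves neither $C$ nor $A$, and its dual is a quadratic program in at most $|K|+2$ variables. After iteration $k$ the algorithm retains only $z_0,z_i,p,y_t,y_{t-1}$ and at most $b(k)$ checkpoints.

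We begin with the two possible outcomes of Procedure A.

\begin{lem}\label{proc}
Consider a run of Procedure A at level $j$. All its iterates lie within $2\rho_j$ of $p$. Moreover:
\begin{itemize}
\item[\rm(i)] If it returns $L$, then $S_D\subset L$ and $\|x-z\|>\kappa\rho_j$ for all $x\in L$.
\item[\rm(ii)] Suppose that it completes the level, and put $M=\max\{1,\|u_0\|,\dots,\|u_{N_j-1}\|\}$. Then $\|z-p\|\le\kappa\rho_j$, and some convex combination $w$ of the vectors $u_t$ satisfies
\begin{equation}\label{cert}
\ip{w}{p-x}\le4M(1-\alpha)^{-3/2}\rho_j\,(1+\|x-p\|)\qquad\forall\,x\in C.
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
If the run ends in Step 0, the claims follow from Lemma \ref{proj}. So assume $\|z-p\|\le\kappa\rho_j$, and drop the index $j$. Put $\beta=\lambda/(1-\alpha)$. Then
\[
\beta\le\rho,\qquad 2N\beta^2=\tfrac12(1-\alpha)\rho^2,\qquad 2\lambda N=(1-\alpha)^{3/2}.
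\]
Let $h_t=\alpha(y_t-y_{t-1})-\lambda\hat u_t$. By induction, $\|y_{t+1}-y_t\|\le\|h_t\|\le\alpha\beta+\lambda=\beta$. The run stops at its first exit from the ball of radius $\rho$ about $p$, which proves the first claim.

Fix $x\in C$ and put $\psi_t=\|y_t-x\|^2$. We have
\[
\psi_{t+1}\le\psi_t+2\ip{h_t}{y_t-x}+\beta^2,\qquad
2\ip{y_t-y_{t-1}}{y_t-x}=\psi_t-\psi_{t-1}+\|y_t-y_{t-1}\|^2 .
\]
Hence
\[
\psi_{t+1}-\alpha\psi_t\le\psi_t-\alpha\psi_{t-1}+2\lambda\ip{\hat u_t}{x-y_t}+2\beta^2 .
\]
Sum these inequalities, using $\psi_{-1}=\psi_0$ and $\psi_t-\psi_0=\|y_t-p\|^2-2\ip{y_t-p}{x-p}$. For every $t\ge1$ reached in the run, we get
\begin{equation}\label{basic}
\|y_t-p\|^2-\alpha\|y_{t-1}-p\|^2-2\ip{g_t}{x-p}\le2\lambda\sum_{l=0}^{t-1}\ip{\hat u_l}{x-y_l}+\tfrac12(1-\alpha)\rho^2 .
\end{equation}

(i) At the exit, $r:=\|y_t-p\|>\rho\ge\|y_{t-1}-p\|$. For $x\in S_D$ the sum in \eqref{basic} is nonpositive. Thus $2\ip{g_t}{x-p}\ge\frac12(1-\alpha)r^2$, that is, $x\in L$. Since $\|g_t\|\le2r$, every $x\in L$ satisfies $\|x-p\|\ge(1-\alpha)r/8>2\kappa\rho$, and hence $\|x-z\|>\kappa\rho$.

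(ii) Now $\|y_l-p\|\le\rho$ for all $l\le N$. Taking $t=N$ in \eqref{basic} gives
\[
2\lambda\sum_{l<N}\ip{\hat u_l}{y_l-x}\le\rho^2+4\rho\|x-p\| .
\]
Let $\bar u$ be the mean of the $\hat u_l$. As $\ip{\hat u_l}{p-y_l}\le\rho$, it follows that
\[
\ip{\bar u}{p-x}\le\rho+(1-\alpha)^{-3/2}(\rho^2+4\rho\|x-p\|)\le4(1-\alpha)^{-3/2}\rho\,(1+\|x-p\|).
\]
Finally, $\bar u=\omega w$, where $w$ is a convex combination of the $u_l$ and $\omega=N^{-1}\sum_{l<N}1/\max\{1,\|u_l\|\}\ge1/M$. This proves \eqref{cert}.
\end{proof}

The next lemma shows that the algorithm can always proceed and that it passes through all levels.

\begin{lem}\label{well}
Assume {\rm(A2)}, and put $R=\dist(z_0,S_D)$ and $d_i=\|z_i-z_0\|$. Then Step 2 of Algorithm \ref{alg} is well defined, $S_D\subset D(z_i)$, and $d_i<d_{i+1}\le R$. Level $j$ is complete after at most
\begin{equation}\label{count}
512(1-\alpha)^{-2}R^2\,16^j+3\cdot4^j
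\end{equation}
iterations.
\end{lem}
\begin{proof}
We have $D(z_0)=H$. Suppose that $S_D\subset D(z_l)$ for all $l\le i$. By Lemma \ref{proc}(i), the set in Step 2 contains $S_D$. So $z_{i+1}$ exists, $d_{i+1}\le R$, and $S_D\subset D(z_{i+1})$ by Lemma \ref{proj}.

If $L$ was returned at a level at most $j$, then \eqref{D} and Lemma \ref{proc}(i) give
\[
d_{i+1}^2-d_i^2\ge\|z_{i+1}-z_i\|^2>\kappa^24^{-j}.
\]
Thus at most $R^24^j/\kappa^2$ runs at these levels return a half-space. A run at level $l$ takes at most $2\cdot4^l$ iterations. Adding the $j$ runs that complete a level gives \eqref{count}.
\end{proof}

\begin{thy}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. For every $\alpha\in[0,1)$ and all choices of the elements $u_t$, the sequence $\{x_k\}$ of Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[\rm(i)] If $b(k)\to\infty$, however slowly, then $\{x_k\}$ converges in norm to a solution of \eqref{vi}.
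\item[\rm(ii)] If $\dim H<\infty$ and {\rm(A3)} holds, then $\{x_k\}$ converges to the solution nearest to $z_0$ for every $b$, including $b\equiv0$.
\end{itemize}
\end{thy}
\begin{proof}
By Lemma \ref{well}, every level is completed. Let $z^{(j)},p_j,w_j,M_j$ be the quantities $z,p,w,M$ of Lemma \ref{proc}(ii) for the run that completes level $j$. Then $\|z^{(j)}-p_j\|\to0$.

Every norm cluster point $\bar x$ of $\{p_j\}$ lies in $S$. Indeed, apply Lemma \ref{closed} to the pairs $(y_t,u_t)$ of the completing runs, along a subsequence with $p_j\to\bar x$. On this subsequence $M_j$ is bounded, and on a further subsequence $w_j$ converges weakly to some $\bar w\in A(\bar x)$. Passing to the limit in \eqref{cert} gives $\ip{\bar w}{\bar x-x}\le0$ for all $x\in C$.

If there are only finitely many points $z_i$, extend the sequence by repeating the last one. It is enough to prove that $z_i$ converges to some $\bar x$. For then $p_j\to\bar x$, so $\bar x\in S$. Moreover, each $x_k$ lies within $2\rho_j$ of $P_C(z_i)$, where $i$ and $j$ are the current indices, and so $x_k\to P_C(\bar x)=\bar x$. Put $d=\lim d_i\le R$.

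(i) We may assume that Step 2 is executed infinitely often. Then there are infinitely many checkpoints. If $z_l$ is one of them, then $z_i\in D(z_l)$ for all $i>l$, and \eqref{D} yields
\[
\|z_i-z_l\|^2\le d^2-d_l^2\qquad(i>l).
\]
The right side tends to zero as $l\to\infty$. Hence $\{z_i\}$ is a Cauchy sequence.

(ii) The bounded sequence $\{p_j\}$ has a cluster point $\bar x\in S\subset S_D$, and $\|\bar x-z_0\|=d$. Since $\bar x\in D(z_i)$, we get $\|\bar x-z_i\|^2\le d^2-d_i^2\to0$. Also $d\le R\le\dist(z_0,S)$, so $\bar x$ is the nearest solution.
\end{proof}

\begin{rema}
Let $A$ be bounded on bounded sets. By \eqref{cert} and \eqref{count}, after $O(\varepsilon^{-4})$ iterations the algorithm has found $p\in C$ and a convex combination $w$ of elements of $A$, taken within distance $\varepsilon$ of $p$, such that $\ip{w}{p-x}\le\varepsilon(1+\|x-p\|)$ on $C$. This is an approximate solution in the spirit of Goldstein \cite{Gol}. The bound depends neither on the dimension nor on $b$.
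\end{rema}

\begin{rema}
The values of $A$ in \cite{BM} need not be convex. If $H=\R^n$ and $A$ is continuous with nonempty compact values, let $u_t$, for $t\ge1$, be a point of $A(y_t)$ nearest to $u_0$. Along a subsequence with $p_j\to\bar x$ we then have $\max_t\|u_t-u_0\|\to0$, so the cluster points of $w_j$ lie in $A(\bar x)$. With this choice, Theorem \ref{main} holds without convexity of the values.
\end{rema}

\begin{rema}\label{upper}
For $C=H$ and $z_0=0$ we have $p=z_i$. Algorithm \ref{alg} then operates as in Definition \ref{model}, with the $3+b(k)$ vectors $z_i,y_t,y_{t-1}$ and the checkpoints. In $\R^n$ it may instead store a basis of the span of all answers and keep coordinates as scalars. It is then an $n$-vector method. This gives the positive entries of the table in Section 1.
\end{rema}

\subsection{The memory cannot be reduced}

Fix an $m$-vector method. We first run it in $\ell^2$ and lead it to a sequence of false targets. Each target is obtained from the previous one by a small move in a new orthogonal direction. The method cannot distinguish a new direction from one that it has forgotten. This will let us transfer the run to $H$ in such a way that the targets do not converge.

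\medskip
\noindent\textbf{The model run.} Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Let $\delta_1,\delta_2,\dots$ be a finite or infinite sequence of positive numbers with $\delta_1^2+\dots+\delta_s^2<1$ for all $s$. The run is divided into stages. Start with $V_0=\{0\}$ and $\bar q_0=0$. In stage $s$ put
\[
W_s=V_{s-1}\oplus\R e_s,\qquad q_s=\bar q_{s-1}+\delta_se_s ,
\]
and answer a query $y$ by
\begin{equation}\label{answer}
u=y-q_s\quad\text{if }y\ne q_s,\qquad\qquad u=q_s\quad\text{if }y=q_s .
\end{equation}
The stage ends after the first iteration $k$ at which a stopping rule holds. We use one of the following two rules throughout the run:
\begin{itemize}
\item[(R1)] $\|x_k-q_s\|\le\delta_s^2$;
\item[(R2)] the distance from $q_s$ to the span of the new memory is at most $\delta_s^2$.
\end{itemize}
If the stage ends, let $V_s$ be the span of the memory at that moment, and put $\bar q_s=P_{V_s}(q_s)$.

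All queries, answers, stored vectors and reported points of stage $s$ lie in $W_s\subset\operatorname{span}\{e_1,\dots,e_s\}$. We have $\dim W_s\le m+1$ and $0<\|q_s\|^2\le\delta_1^2+\dots+\delta_s^2<1$. Under either rule, a stage that ends satisfies
\begin{equation}\label{near}
\dim V_s\le m,\qquad\|q_s-\bar q_s\|\le\delta_s^2 .
\end{equation}

\medskip
\noindent\textbf{Tracks.} Suppose that stages $1,\dots,t$ end, and let $s\le t$. A \emph{track} on $(s,t]$ is given by an initial state $v_s\in V_s$ and real inputs $a_{s+1},\dots,a_t$, through
\[
f_l=v_{l-1}+a_le_l\in W_l,\qquad v_l=P_{V_l}(f_l)\qquad(s<l\le t).
\]
After the transfer, $f_l$ will represent the projection onto $W_l$ of one fixed vector of $H$. We say that the track leads from $v_s$ to $v_t$. Its \emph{norm} is the largest norm of the vectors $v_l$ and $f_l$.

The tracks on $(s,t]$ form a linear space, and tracks with matching end and initial states can be concatenated. A track is \emph{free} if all its inputs vanish. The norm of a free track is the norm of its initial state.

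The \emph{value} of a track at time $l$ is $\varphi_l=\ip{\bar q_l}{v_l}=\ip{\bar q_l}{f_l}$. Since $\ip{q_l}{f_l}=\varphi_{l-1}+\delta_la_l$, inequality \eqref{near} gives
\begin{equation}\label{value}
|\varphi_l-\varphi_{l-1}-\delta_la_l|\le\delta_l^2\|f_l\| .
\end{equation}

A \emph{position} of length $s\ge0$ consists of positive numbers $\delta_1,\dots,\delta_s$ and a budget $B$ with $\delta_1^2+\dots+\delta_s^2<B\le1$. A position $\pi'$ \emph{extends} $\pi$ if its sequence begins with that of $\pi$ and its budget is no larger. In particular, $\pi$ extends itself. We call the stopping rule \emph{terminating} if, for every position, all its stages end.

The next lemma uses the bound on the memory. It says that, after a suitable position, every large state created from zero can be partly erased.

\begin{lem}\label{erase}
Let the rule be terminating, and put $\varepsilon=17^{-(m+1)}$. There is a position $\pi_0$, of length $s_0$, with the following property. Let $\pi$ be an extension of $\pi_0$, of length $s$. Suppose that a track on $(s_0,s]$ of norm at most $1$ leads from $0$ to a state $v$ with $\|v\|\ge1/4$. Then there are an extension of $\pi$, of length $t$, and a track on $(s,t]$ of norm at most $1$ that leads from some $w$ with $\ip{w}{v}>\varepsilon$ to $0$.
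\end{lem}
\begin{proof}
Suppose that no position has this property. Starting from any position $\pi_0$, we find successive extensions $\pi_1,\dots,\pi_{m+1}$, of lengths $s_1<\dots<s_{m+1}$, such that for $i=1,\dots,m+1$:
\begin{itemize}
\item[(a)] a track $F^i$ on $(s_{i-1},s_i]$ of norm at most $1$ leads from $0$ to a state $v^i$ with $\|v^i\|\ge1/4$;
\item[(b)] if a track on $(s_i,s_{m+1}]$ of norm at most $1$ leads from $w$ to $0$, then $|\ip{w}{v^i}|\le\varepsilon$.
\end{itemize}
In (b) we used that $\pi_{m+1}$ extends $\pi_i$, and that the negative of a track is a track.

Extend each $F^i$ to $(s_0,s_{m+1}]$, by zero before $s_{i-1}$ and freely after $s_i$. Its norm remains at most $1$. The $m+1$ final states lie in a space of dimension at most $m$. Hence some combination $F=\sum_ic_iF^i$ with $\sum_i|c_i|=1$ has final state $0$. The norm of $F$ is at most $1$.

At time $s_i$, the tracks $F^l$ with $l>i$ have state $0$. So the state of $F$ differs from $c_iv^i$ by a vector of norm at most $\sum_{l<i}|c_l|$. By (b),
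\[
\frac{|c_i|}{16}\le|c_i|\,\|v^i\|^2\le\varepsilon+\sum_{l<i}|c_l| .
\]
Thus $\varepsilon+\sum_{l\le i}|c_l|\le17\big(\varepsilon+\sum_{l<i}|c_l|\big)$ for every $i$. It follows that $\varepsilon+1\le17^{m+1}\varepsilon=1$, a contradiction.
\end{proof}

\begin{lem}\label{osc}
Let the rule be terminating. There are an infinite sequence $\{\delta_s\}$ as above, a number $c>0$ and indices $s_1<s_2<\cdots$ with the following property. For each $j$, some track $F^j$ on $(s_j,s_{j+2}]$, of norm at most $1$ and with initial state $0$, satisfies
\begin{equation}\label{large}
|\varphi_l|\ge c\qquad(s_{j+1}\le l\le s_{j+2}).
\end{equation}
\end{lem}
\begin{proof}
Take $\pi_0$ and $\varepsilon$ from Lemma \ref{erase}. Let $B_0$ be the budget of $\pi_0$, and let $\Sigma_0$ be the sum of the squares of its terms. Choose an integer $N\ge512$ so large that $\eta=32/N$ satisfies $\Sigma_0+2N\eta^2\le B_0$. Put $c_0=\eta/8$.

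Call a position of length $s$ \emph{calm} if, for each of its extensions, of length $t$ say, every track on $(s,t]$ of norm at most $1$ satisfies $|\varphi_t-\varphi_s|\le c_0$. We claim that some position has no calm extension.

Suppose that every position has a calm extension. We prolong the sequence of $\pi_0$ in $N$ rounds. At the same time we build a track of norm at most $1$ that starts from $0$ at time $s_0$. At the start of each round its state has norm less than $1/4$. Let $\Sigma$ be the sum of the squares of the terms at that moment. The round has three parts.

\emph{(a) Gain.} Append the term $\eta$ and set the budget to $\Sigma+2\eta^2$. Continue the track with input $1/4$. The new vectors have norm at most $1/2$. The rest of the round uses only extensions of this position, so a round adds less than $2\eta^2$ to $\Sigma$. By the choice of $N$, all positions in the $N$ rounds extend $\pi_0$.

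\emph{(b) Wait.} Pass to a calm extension and continue the track freely. By \eqref{value}, parts (a) and (b) together raise the value by at least $\eta/4-\eta^2$.

\emph{(c) Erase.} While the current state $v$ satisfies $\|v\|\ge1/4$, apply Lemma \ref{erase} to the current position and the track built so far. This gives an extension and a track $G$ from $w$ to $0$, with $\|w\|\le1$ and $\ip{w}{v}>\varepsilon$. Pass to this extension. Continue our track by the sum of $\varepsilon G$ and the free track with initial state $v-\varepsilon w$. We have
\[
\|v-\varepsilon w\|^2\le\|v\|^2-\varepsilon^2 .
\]
So the new piece has norm at most $\varepsilon+1/2\le1$, and the squared norm of the state falls by at least $\varepsilon^2$. After finitely many repetitions the state has norm less than $1/4$. The whole of part (c) is a track of norm at most $1$ along an extension of the calm position from (b). It therefore changes the value by at most $c_0$.

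Since $\eta\le1/16$, each round raises the value by at least $\eta/8-\eta^2\ge\eta/16$. After $N$ rounds the value is at least $2$. But $|\varphi_l|\le\|\bar q_l\|\,\|v_l\|\le1$. This contradiction proves the claim.

Start from a position with no calm extension, and use the failure of calmness repeatedly. This gives an infinite sequence $\{\delta_s\}$, indices $s_1<s_2<\cdots$, and tracks on $(s_j,s_{j+1}]$ of norm at most $1$ whose values change by more than $c_0$. After discarding finitely many of the indices, we have $\sum_{l>s_1}\delta_l^2\le c_0/6$. By \eqref{value}, a free track of norm at most $1$ then changes its value by at most $c_0/6$ after time $s_1$.

From the $j$th track subtract the free track with the same initial state, divide by $2$, and continue freely up to $s_{j+2}$. The result $F^j$ has initial state $0$ and norm at most $1$. For $s_{j+1}\le l\le s_{j+2}$, its value satisfies
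\[
|\varphi_l|\ge\tfrac12\big(c_0-\tfrac{c_0}6\big)-\tfrac{c_0}6=\tfrac{c_0}{4}.
\]
So \eqref{large} holds with $c=c_0/4$.
\end{proof}

We now transfer the model run to $H$.

\begin{lem}\label{transfer}
Consider a model run that has either infinitely many stages or a last stage that never ends. Let $F^j$ be a family, possibly empty, of tracks on intervals $I_j$ with distinct left endpoints. Suppose that each $F^j$ has norm at most $1$ and initial state $0$, and denote its vectors by $f^j_s$. Suppose also that each $s$ lies in at most $\nu$ of the intervals, where $\nu\le2$ and $\dim H\ge m+2+\nu$.

Then there are vectors $x^*,\xi_j\in H$ of norm $2$ and linear isometries $T_s:W_s\to H$ such that $T_s=T_{s-1}$ on $V_{s-1}$ and, for all $w\in W_s$,
\begin{equation}\label{pair}
\ip{T_sw}{x^*}=\ip{w}{q_s},\qquad\ip{T_sw}{\xi_j}=\ip{w}{f^j_s}\quad\text{if }s\in I_j .
\end{equation}
If $\dim H=\infty$, the $\xi_j$ can be taken pairwise orthogonal.
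\end{lem}
\begin{proof}
Fix $x^*$ of norm $2$, let $T_0$ be the zero map on $V_0$, and proceed by induction on $s$. Call $j$ active if $s\in I_j$.

If $j$ becomes active at $s$, choose $\xi_j$ of norm $2$ orthogonal to $T_{s-1}V_{s-1}$, to $x^*$, and to $\xi_l$ for any other active $l$. These are at most $m+\nu$ linear conditions. If $\dim H=\infty$, choose $\xi_j$ orthogonal to all earlier $\xi_l$ as well.

List $x^*$ and the active $\xi_j$ as $\zeta_0,\dots,\zeta_r$, where $r\le\nu$. They are pairwise orthogonal and have norm $2$. List $q_s$ and the corresponding $f^j_s$ as $h_0,\dots,h_r$. Then
\begin{equation}\label{match}
\ip{T_{s-1}w}{\zeta_i}=\ip{w}{h_i}\qquad\forall\,w\in V_{s-1}.
\end{equation}
For a newly active index, both sides of \eqref{match} vanish. In the other cases it follows from \eqref{pair} at stage $s-1$. Indeed, $q_s$ and $q_{s-1}$ have the same projection onto $V_{s-1}$, and so do $f^j_s$ and $f^j_{s-1}$.

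The Gram matrix $\Gamma$ of $h_0,\dots,h_r$ has trace at most $3$. So $4I-\Gamma$ is positive definite, and it is the Gram matrix of some $\gamma_0,\dots,\gamma_r\in\R^{r+1}$. In $W_s\oplus\R^{r+1}$, the vectors $(h_i,\gamma_i)$ are pairwise orthogonal and have norm $2$. Together with \eqref{match}, this shows that the assignment
\[
(w,0)\mapsto T_{s-1}w\quad(w\in V_{s-1}),\qquad(h_i,\gamma_i)\mapsto\zeta_i
\]
preserves inner products. The dimension of $W_s\oplus\R^{r+1}$ is at most $m+2+\nu$. By Lemma \ref{iso}, the assignment extends to a linear isometry of this space into $H$. Its restriction to $W_s$ is the required $T_s$.
\end{proof}

The last lemma builds a mapping that produces the transferred answers.

\begin{lem}\label{mapping}
Let $x^*,y_k,u_k\in H$ satisfy $0<\|u_k\|\le\|y_k-x^*\|$ for all $k$. Suppose that for each $k$ either
\[
\ip{u_k}{y_k-x^*}=\|u_k\|^2,\qquad\text{or}\qquad u_k=y_k\ \text{ and }\ \ip{u_k}{y_k-x^*}=0 .
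\]
Then there is a continuous mapping $A$ on $C=H$, with nonempty closed bounded convex values, such that $u_k\in A(y_k)$ for all $k$ and $S_D=\{x^*\}\subset S$. Every other point of $S$ is the limit of a subsequence of $\{y_k\}$ along which $u_k\to0$.
\end{lem}
\begin{proof}
Define the continuous functions
\[
\mu(y)=\min\Big\{1,\ \|y-x^*\|,\ \inf_k\big(\|y-y_k\|+\|u_k\|\big)\Big\},\qquad\theta(y)=\frac{\mu(y)}{4(1+\|y\|)} .
\]
Note that $\theta(y)\le1/4$ and $\theta(y)\|y\|\le\mu(y)/4$. Let $A(y)$ be the set of all $u$ with
\begin{equation}\label{defA}
\|u\|\le\|y-x^*\|,\qquad\ip{u}{y-x^*}\ge0,\qquad\ip{u}{y-x^*+\theta(y)y}\ge\theta(y)\mu(y)^2 .
\end{equation}
This set is closed, bounded and convex, and $A(x^*)=\{0\}$. For $y\ne x^*$, the vector $u^\circ=\frac34(y-x^*)$ satisfies all three inequalities strictly. For the third, the left side is at least $\frac9{16}\|y-x^*\|^2$ and the right side is at most $\frac14\|y-x^*\|^2$.

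Continuity at $x^*$ follows from the first inequality. Let $y\ne x^*$ and $\tau\in(0,1)$. The constraints are convex in $u$, and they are continuous in $y$ uniformly for bounded $u$. Hence, if $y'$ and $y''$ are close enough to $y$, then $u\in A(y')$ implies $(1-\tau)u+\tau u^\circ\in A(y'')$. As $\tau$ is arbitrary and $A$ is locally bounded, $A$ is continuous at $y$.

The pair $(y_k,u_k)$ satisfies the first two inequalities by hypothesis. The left side of the third is at least $\frac34\|u_k\|^2$ in the first case, and it equals $\theta(y_k)\|u_k\|^2$ in the second. Here we used $\mu(y_k)\le\|u_k\|$, which also shows that both quantities are at least $\theta(y_k)\mu(y_k)^2$. So $u_k\in A(y_k)$.

The second inequality in \eqref{defA} says that $x^*\in S_D$. For $x\ne x^*$, the point $y=(x+x^*)/2$ gives $\ip{u^\circ}{y-x}<0$, so $x\notin S_D$. Finally, since $C=H$,
\[
S=\{y:0\in A(y)\}=\{y:\mu(y)=0\}.
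\]
As no $u_k$ is zero, the last claim follows.
\end{proof}

\begin{thy}\label{lower}
Let an $m$-vector method be given, and let $C=H$. In each of the following cases there are a continuous mapping $A$, with nonempty closed bounded convex values, and answers $u_k\in A(y_k)$ with the stated properties.
\begin{itemize}
\item[\rm(i)] If $\dim H\ge m+3$: $S_D\ne\emptyset$, but $\{x_k\}$ does not converge to a point of $S$.
\item[\rm(ii)] If $\dim H=\infty$: $S=S_D=\{x^*\}$ with $\|x^*\|=2$, but $\|x_k-x^*\|\ge\sqrt3$ for all $k$.
\end{itemize}
\end{thy}
\begin{proof}
We first describe what any application of Lemma \ref{transfer} yields. Apply $T_s$ to all vectors of stage $s$. The memory passed from one stage to the next has a single image, because $T_s=T_{s-1}$ on $V_{s-1}$. All the matrices $G_k$ are unchanged. By induction on $k$, the images form a run of the same method in $H$. From now on $y_k,u_k,x_k$ refer to this run.

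By \eqref{pair}, the point $q_s':=T_sq_s$ is the projection of $x^*$ onto $T_sW_s$. Hence
\begin{equation}\label{far}
\|y-x^*\|^2=\|y-q_s'\|^2+4-\|q_s'\|^2\ge\|y-q_s'\|^2+3\qquad\forall\,y\in T_sW_s .
\end{equation}
In particular, $\|x_k-x^*\|\ge\sqrt3$ for all $k$. In stage $s$ we also have $\ip{u_k}{y_k-x^*}=\ip{u_k}{y_k-q_s'}$. Together with \eqref{answer} and \eqref{far}, this verifies the hypotheses of Lemma \ref{mapping}. Let $A$ be the mapping given by that lemma. Note also that
\begin{equation}\label{close}
\|y_k-q_s'\|\le\|u_k\|\qquad\text{in stage }s.
\end{equation}

(i) Use rule (R1). Suppose first that it is not terminating. Transfer, with no tracks, a run in which some stage $s$ never ends. By \eqref{close} and Lemma \ref{mapping}, $S\subset\{x^*,q_s'\}$. For all large $k$ we have $\|x_k-q_s'\|>\delta_s^2$ and $\|x_k-x^*\|\ge\sqrt3$. So $\{x_k\}$ does not converge to a point of $S$.

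Suppose now that (R1) is terminating. Take the run from Lemma \ref{osc}, restrict $F^j$ to $I_j=(s_j,s_{j+1}]$, and apply Lemma \ref{transfer} with $\nu=1$. Put $\bar q_s'=T_s\bar q_s=T_{s+1}\bar q_s$. By \eqref{pair}, the numbers $\ip{\bar q'_{s_j}}{\xi_j}$ and $\ip{\bar q'_{s_{j+1}}}{\xi_j}$ are the values of $F^j$ at the times $s_j$ and $s_{j+1}$. The first is $0$, and the second has absolute value at least $c$. Thus
\[
\|\bar q'_{s_{j+1}}-\bar q'_{s_j}\|\ge c/2\qquad\text{for all }j.
\]
By (R1) and \eqref{near}, the last point reported in stage $s$ is within $2\delta_s^2$ of $\bar q_s'$. Since $\delta_s\to0$, the sequence $\{x_k\}$ does not converge.

(ii) Use rule (R2). It only remains to arrange that $S=\{x^*\}$.

If the rule is not terminating, transfer, with no tracks, a run in which some stage $s$ never ends. The first query of that stage is at distance at least $\delta_s$ from $q_s'$, and all later ones are at distance more than $\delta_s^2$. By \eqref{close}, no subsequence of $\{u_k\}$ tends to $0$. Hence $S=\{x^*\}$.

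If the rule is terminating, take the run from Lemma \ref{osc}. Apply Lemma \ref{transfer} with $I_j=(s_j,s_{j+2}]$, $\nu=2$ and pairwise orthogonal $\xi_j$. By \eqref{large} and \eqref{pair},
\[
|\ip{T_s\bar q_s}{\xi_j}|\ge c\qquad(s_{j+1}\le s\le s_{j+2}).
\]
Suppose that $y\in S\setminus\{x^*\}$. All stages are finite, so Lemma \ref{mapping}, \eqref{close} and \eqref{near} show that $y$ is a norm cluster point of $\{T_s\bar q_s\}$. Then $|\ip{y}{\xi_j}|\ge c/2$ for infinitely many $j$. This contradicts Bessel's inequality. Hence $S=\{x^*\}$.
\end{proof}

Theorem \ref{lower} and Remark \ref{upper} establish all entries of the table in Section 1.

\section{Examples}

We report no numerical experiments. Instead, two exact computations show that the method of \cite{FZC} does not cover the problems in Theorem \ref{main}, even in the plane and with full knowledge of the values of $A$.

From an extrapolated point $w$ and an element $u\in A(w)$, that method seeks $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ and $\nu\in A(y)$, where $y=P_C(w-\lambda u)$, such that
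\begin{equation}\label{ls}
\lambda\|u-\nu\|\le\mu\|w-y\| .
\end{equation}
Here $\gamma,\mu\in(0,1)$. The next iterate is $y-\lambda(\nu-u)$ whenever this point lies in $C$.

\begin{exm}[No lower semicontinuity]
Let $C=\R\times[0,\infty)$, and let $A$ be the subdifferential of $(x_1,x_2)\mapsto|x_1|+x_2$. Then (A1)--(A3) hold and $S=\{0\}$. Take $w=(0,1)$ and $u=(1,1)$. For every $\lambda\in(0,1]$ we get $y=(-\lambda,1-\lambda)$ and $A(y)=\{(-1,1)\}$. So \eqref{ls} reads $2\lambda\le\sqrt2\mu\lambda$, and the linesearch never ends. By Theorem \ref{main}(ii), Algorithm \ref{alg} converges to $0$ without checkpoints.
\end{exm}

\begin{exm}[Solutions that are not Minty solutions]
Let $C$ be the disc of radius $3$ about the origin, and let $J$ be the rotation by a right angle. Put
\[
A(x)=a(\|x\|)Jx,\qquad a(r)=\tfrac1{10}\max\{r-1,0\}.
\]
This mapping is single-valued and Lipschitz on $C$, and $0\in S_D$. Run the method of \cite{FZC} with $\mu=1/2$ and zero inertia from a point of norm $2$.

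Let $x$ be an iterate with $r=\|x\|\in(1,2]$. Put $a=a(r)$, $y=x-aJx$ and $a'=a(\|y\|)$. Then $y\in C$ and $0\le a'-a\le a^2/10$. Moreover,
\[
\|A(y)-A(x)\|\le r(a'-a+aa')\le ra/2,
\]
so $\lambda=1$ is accepted. The next iterate is $x^+=(1-aa')x-a'Jx$, and
\[
\|x^+\|^2/r^2=1-a^2+(a'-a)^2+(aa')^2\in[1-a^2,\ 1-a^2/2].
\]
In particular $\|x^+\|\ge r-2a^2$. Hence the successive values $a_k$ of $a$ satisfy $a_{k+1}\ge a_k(1-a_k/5)>0$, and the norms of the iterates stay in $(1,2]$.

The upper estimate for $\|x^+\|$ now gives $a_k\to0$, and then the recursion forces $\sum a_k=\infty$. Each step turns the iterate in the same sense by the angle $\arctan\big(a'/(1-aa')\big)$. These angles tend to zero and have an infinite sum. So every point of the unit circle is a cluster point. By Theorem \ref{main}(i), Algorithm \ref{alg} converges on this problem for every unbounded $b$.
\end{exm}

\section{Conclusions}

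The convergence theorem of \cite{FZC} assumes lower semicontinuity, the inclusion $S\subset S_D$ and finite dimension. An inertial method with one projection per iteration can dispense with all three. Removing the first costs no memory. Removing the second requires about $n$ stored vectors in $\R^n$, and removing the third requires unbounded memory. Any unbounded growth is enough to remove all three at once.

The lower bounds concern the methods of Definition \ref{model}. Their proof uses the freedom to return different elements of $A(y)$ when $y$ is queried again. It does not cover single-valued mappings, randomized methods, methods that use coordinates, or methods that inspect the whole set $A(y)$. We also leave open which of $n-2$, $n-1$ and $n$ is the exact threshold in $\R^n$.

\begin{thebibliography}{99}\small
\bibitem{AA} F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3--11.
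\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248--264.
\bibitem{BM} R. S. Burachik, R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities, Set-Valued Var. Anal. 28 (2020), 149--166.
\bibitem{DM} R. D\'iaz Mill\'an, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.
\bibitem{FZC} C. Fang, R. Zhang, S. Chen, An inertial Tseng's extragradient method for solving multi-valued variational inequalities with one projection, arXiv:2011.12825.
\bibitem{Gol} A. A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977), 14--22.
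\bibitem{Hau} Y. Haugazeau, Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes, Th\`ese, Universit\'e de Paris, 1968.
\bibitem{IS} C. Izuchukwu, Y. Shehu, New inertial projection methods for solving multivalued variational inequality problems beyond monotonicity, Netw. Spat. Econ. 21 (2021), 291--323.
\bibitem{Kon98} I. V. Konnov, An inexact combined relaxation method for multivalued inclusions, Russian Math. (Iz. VUZ) 42:12 (1998), 55--59.
\bibitem{Kon01} I. V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, Berlin, 2001.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon 12 (1976), 747--756.
\bibitem{MSSV} A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, Proc. 35th Conference on Learning Theory, 2022.
\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
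\bibitem{Pol} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4:5 (1964), 1--17.
\bibitem{SFJ} A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.
\bibitem{SVN} J. J. Strodiot, P. T. Vuong, T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, J. Global Optim. 64 (2016), 159--178.
\bibitem{TTK} W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276--286.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{YH} M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141--150.
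\end{thebibliography}

\end{document}
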